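# Super Consistent but Incompressible: The Latent Dimension of Sharpness Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Under μP, networks of very different widths have nearly the same sharpness curve. Noci et al. (2024) explain this in a two-layer linear network, where gradient descent closes exactly on latent variables whose number does not depend on the width. How many latent variables do other networks need? We show that deep networks with tanh, GELU, SiLU and similar activations need as many as they have parameters. For almost every dataset and learning rate, the first $P$ values of the sharpness are local coordinates for all $P$ weights on an open set of initializations. The first $P$ training losses have this property at almost every initialization. For linear networks with $L\ge2$ hidden layers of width $N$ and input dimension $D$, the predictor needs exactly $N(D+2)+(L-2)N(N+1)/2$ variables, the number left after removing rotations of the hidden layers. The results cover every depth, with or without skip connections, once the width exceeds a constant multiple of the depth.

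## 1 Introduction

Noci et al. (2024) observed that the largest Hessian eigenvalue of a μP network follows almost the same trajectory at all widths. They called this *Super Consistency* and linked it to learning rate transfer. Their theory concerns a two-layer linear network. There, a $(D+1)\times(D+1)$ Gram matrix determines the loss and the sharpness and obeys a closed recursion (their Theorem 5.1). Networks of all widths are therefore trajectories of one small dynamical system.

The experiments show similar consistency in deep nonlinear networks. One might hope for a similar cause: a few statistics, perhaps hard to guess, that evolve autonomously and determine the sharpness. Such statistics would only have to predict one scalar curve, on one dataset, at one learning rate. We ask how many are needed.

Our contributions are the following.

- We define the *latent dimension* of a training curve. It bounds from below the size of every exact latent description (Sec. 2).
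- For deep nonlinear networks, we prove that the latent dimension of the sharpness equals the number of parameters. The same holds for the loss, also with one hidden layer (Sec. 3).
- For deep linear networks, we compute the latent dimension of the predictor exactly, and those of the loss and sharpness up to $O(N)$ (Sec. 4).

The table summarizes the latent dimensions at fixed $L$ and $D$.

| Network | Sharpness | Loss |
|---|---|---|
| Linear, $L=1$ (Noci et al.) | $\le (D+1)(D+2)/2$ | $\le (D+1)(D+2)/2$ |
| Linear, $L=2$ | $\Theta(N)$ | $\Theta(N)$ |
| Linear, $L\ge3$ | $(L-2)N^2/2+O(N)$ | $(L-2)N^2/2+O(N)$ |
| Non-polynomial, $L=1$ | not determined here | $P$ |
| Non-polynomial, $L\ge2$ | $P$ | $P$ |

Sec. 5 discusses scope. Related work is in App. A and the proofs are in Apps. B–D.

## 2 Background and Definitions

We use the architecture of Noci et al., with $L$ hidden layers of width $N$ and $\tau\in\{0,1\}$:

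$$h^1=Ex,\qquad h^{\ell+1}=\tau h^\ell+W_\ell\,\phi(h^\ell),\qquad f(x)=a^\top\phi(h^L).$$

The parameter $\theta=(a,E,W)$ has $P=N(D+1)+(L-1)N^2$ entries. The activation is real analytic on $\mathbb R$, with $\phi(0)=0$ and $\phi'(0)\ne0$. The data are $X\in\mathbb R^{n\times D}$ and $Y\in\mathbb R^n$ with $n\ge D$, and the loss is $\mathcal L=\frac12|f(X)-Y|^2$.

**Parametrizations.** Gradient descent is the map $G(\theta)=\theta-\eta C\nabla\mathcal L(\theta)$. The diagonal matrix $C$ equals $1$ on $(a,E)$ and a fixed $c>0$ on $W$. The sharpness is

$$\lambda=\lambda_{\max}\big(C^{1/2}\nabla^2\mathcal L\,C^{1/2}\big).$$

At a given size, μP, Depth-μP and the NTK parametrization all take this form after rescaling the weights, labels and learning rate. The same rescaling lets us assume $\phi'(0)=1$.

**Latent dynamics.** For an observable $g$, such as $\lambda$, $\mathcal L$ or the predictor $f=f(X)$, write $g_t=g\circ G^t$. A *latent system of size $m$* for $g$ is a continuous map $\Pi:\mathbb R^P\to\mathbb R^m$ such that $\Pi\circ G$ and $g$ are functions of $\Pi$. These functions need no regularity, and everything may depend on $(X,Y,\eta)$.

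**Latent dimension.** Let $d(g)$ be the largest rank of the Jacobian of $(g_0,\dots,g_T)$, over all $T$ and all points near which this map is $C^1$.

Every latent system has $m\ge d(g)$. Indeed, $(g_0,\dots,g_T)$ is injective on some disc of dimension $d(g)$. Hence $\Pi$ is injective there too, and invariance of domain gives the bound.

## 3 The Sharpness Curve Determines the Weights

**Theorem 3.1 (No Compression).** *Suppose that $\phi$ is not a polynomial. The following hold for Lebesgue-almost every $(X,Y,\eta)$.*

*(a) If $L\ge2$ and $N\ge54L$, then $d(\lambda)=P$. More precisely, for almost every $W$, the map $\theta\mapsto(\lambda_0,\dots,\lambda_{P-1})$ has invertible Jacobian at almost every point of a neighborhood of $(0,0,W)$.*

*(b) If $L=1$ or $N\ge54L$, then $d(\mathcal L)=P$. The map $\theta\mapsto(\mathcal L_0,\dots,\mathcal L_{P-1})$ has invertible Jacobian at almost every $\theta\in\mathbb R^P$.*

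The dataset need not grow with the network. When $D=1$, a single example suffices. The number of steps is optimal, since fewer than $P$ scalars cannot be local coordinates.

**Corollary 3.2 (No Exact Proxy).** *In the setting of (b), draw the initialization from a law with a density. Almost surely, no narrower network reproduces its first $P$ losses, whatever initialization and learning rate that network uses. Moreover, almost surely the initializations of the same width that reproduce them form a discrete set. This set is finite for tanh, SiLU and GELU.*

**Idea of the proof.** Near the saddle $a=0$, $E=0$, each Taylor monomial of an observable grows at its own exponential rate. Linear combinations of the values along a trajectory therefore isolate the Taylor coefficients (Lemma B.2). The coefficients of the loss determine the hidden weights to first order (Prop. C.3). Finally, a rigidity lemma for the top eigenvalue shows that the sharpness detects every such change of the loss (Lemma C.4).

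**Implications for μP.** In these networks, Super Consistency cannot come from an exact evolution law in a space of fixed dimension. However closely the sharpness curves of different widths agree, an exact description of them needs one variable per weight.

## 4 Case study: Deep Linear Networks

Let $\phi$ be the identity. Rotations of the hidden layers now commute with training and preserve all three observables. For $L=1$ the Gram matrix of $(E,a)$ determines the rotation orbit, which gives the system of Noci et al. At larger depth, we show that the predictor admits no reduction beyond these rotations. Put

$$\Delta_N=3N+(L-2)\frac{N(N+1)}2 .$$

**Theorem 4.1 (Rotations Are the Only Reduction).** *Let $\phi$ be the identity, $L\ge2$ and $N>6L$. For almost every $(X,Y,\eta)$,*

$$d(f)=P-L\frac{N(N-1)}2=\Delta_N+N(D-1),$$

$$\Delta_N\le d(\mathcal L)\le d(f),\qquad \Delta_{N-1}\le d(\lambda)\le d(f).$$

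App. D gives explicit latent variables of size $d(f)$, defined outside a null set.

**Implications for depth.** A second hidden layer makes the latent dimension linear in the width, and a third makes it quadratic. Among the linear and non-polynomial networks considered here, only the two-layer linear network has a latent system for its loss whose size stays bounded as the width grows.

## 5 Discussion & Conclusions

**On exact and approximate laws.** Our results are compatible with Super Consistency, which is an approximate statement. We claim no stability for the recovery of the weights, and we expect it to be badly conditioned at large width. How many latent variables are needed at a given accuracy remains open.

**On ReLU networks.** Let $\tau=0$ and $L\ge2$, and suppose that the inputs lie in an open half-space. Take weights with all preactivations positive and scale them by a small $\delta$. In any fixed number of steps they move by $O(\delta^2)$, so the network remains linear. The ranks for $f$ and $\mathcal L$ in Theorem 4.1 are attained almost everywhere by analyticity. Those two lower bounds therefore also hold for ReLU.

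**Limitations.** We treat full-batch descent on the square loss with generic data. Theorem 3.1(a) gives the exact latent dimension, but it identifies the weights only near the saddles. We do not settle the sharpness for nonlinear networks with $L=1$, or nonlinear polynomial activations. The constant $54$ is not optimized.

## References

- D. Aeyels. Generic observability of differentiable systems. *SIAM J. Control Optim.*, 1981.
- X. Cabré, E. Fontich, R. de la Llave. The parameterization method for invariant manifolds I. *Indiana Univ. Math. J.*, 2003.
- L. Chizat, M. Colombo, X. Fernández-Real, A. Figalli. Infinite-width limit of deep linear neural networks. arXiv:2211.16980, 2022.
- J. Draisma. A tropical approach to secant dimensions. *J. Pure Appl. Algebra*, 2008.
- C. Fefferman. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 1994.
- R. Hermann, A. Krener. Nonlinear controllability and observability. *IEEE Trans. Automat. Control*, 1977.
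- D. S. Kalra, T. He, M. Barkeshli. Universal sharpness dynamics in neural network training. arXiv:2311.02076, 2023.
- S. Marcotte, G. Peyré, R. Gribonval. Intrinsic training dynamics of deep neural networks. arXiv:2508.07370, 2025.
- L. Noci, A. Meterez, T. Hofmann, A. Orvieto. Super consistency of neural network landscapes and learning rate transfer. arXiv:2402.17457, 2024.
- H. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 1992.
- F. Takens. Detecting strange attractors in turbulence. *Lecture Notes in Math.* 898, 1981.
- S. Tao. When parameter gradient flows close in representation space. arXiv:2610.27474, 2026.
- L.-J. Wang, D. Li, H. Duan, J. Wang. Dynamical coarse-graining of neural-network training. arXiv:2610.36180, 2026.
- A. Wilkie. A theorem of the complement and some new o-minimal structures. *Selecta Math.*, 1999.
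- D. Yang. Spectral indistinguishability and learning-curve identifiability in quadratic networks. arXiv:2610.20678, 2026.

# Appendix

## A Related works

**Closed training dynamics.** The system of Noci et al. extends single-example models such as that of Kalra et al. (2023). Chizat et al. (2022) describe wide deep linear networks by an infinite-dimensional system. Marcotte et al. (2025) and Tao (2026) study when gradient flow closes on a prescribed variable, such as the product of the weights. Wang et al. (2026) close two-layer ReLU dynamics while the gates stay fixed. They also use a Jacobian rank bound to show that representing the whole input-output function requires $2N$ variables. Our bounds apply to all continuous choices of variables, at any depth, when only one scalar curve must be predicted.

**Identifiability.** Sussmann (1992) and Fefferman (1994) recover weights from the full input-output map. The closest dynamical result is due to Yang (2026). For the Riccati flow of a shallow quadratic network, the loss curve identifies the initial matrix up to signs, and a minimal number of observations gives generic local recovery. That matrix is itself a reduced variable of a solvable flow. We know of no earlier result of this kind for deep networks or for the sharpness.

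**Observability and methods.** The rank defining $d(g)$ is a discrete-time observability rank (Hermann and Krener, 1977). Takens (1981) and Aeyels (1981) treat observables that are generic in a function space. Their theorems do not apply to the sharpness or the loss, and Theorem 4.1 shows that full rank can fail. Lemma B.2 uses Poincaré linearization, in the form of Cabré et al. (2003), and the classical separation of exponential rates, which Yang also uses. The degeneration in Lemma C.2 is in the spirit of Draisma (2008).

## B Reading Taylor Coefficients from a Trajectory

The *rank* of a family of analytic germs is the largest size of a Jacobian minor that is not identically zero. One nonzero Taylor coefficient of the minor certifies a lower bound on the rank. Such a bound therefore survives small perturbations of a sufficiently long jet. Throughout, a dot denotes the derivative along a tangent vector.

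### B.1 One dataset suffices

Fix $W$. Put $M_\ell=\tau I+W_\ell$, $M=M_{L-1}\cdots M_1$ and $\theta_*=(0,0,W)$. Then

$$\mathcal L=\tfrac12|Y|^2-a^\top MEX^\top Y+O(|(a,E)|^3).$$

So $\theta_*$ is a fixed point for all data, and the nonzero Hessian eigenvalues there are among $\pm\sigma_i(M)|X^\top Y|$.

**Lemma B.1.** *Let $g$ be analytic in $(\theta,X,Y)$, or let $g=\lambda$ with $\sigma_1(M)$ simple. Suppose that the germs $g_t$ at $\theta_*$ have rank at least $r$ for one $(X,Y,\eta)$ with $X^\top Y\neq0$. Then this holds for almost every $(X,Y,\eta)$. For scalar $g$, it holds almost everywhere with $g_0,\dots,g_{r-1}$ alone.*

*Proof.* The certifying coefficient is analytic in $(X,Y,\eta)$. For $\lambda$ this is true on $\{X^\top Y\ne0\}$, where the top eigenvalue is simple. That set is connected if $D\ge2$. If $D=1$, its components are exchanged by the symmetries $(X,E)\mapsto(-X,-E)$ and $(Y,a)\mapsto(-Y,-a)$. This proves the first claim.

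For almost every $\eta$, the germ $G$ is invertible. Let $T$ be minimal with $dg_0\wedge\dots\wedge dg_T\equiv0$. Pulling back repeatedly by $G$ puts every $dg_t$ in the span of $dg_0,\dots,dg_{T-1}$ over the meromorphic germs. Hence $T\ge r$. ∎

### B.2 Linearization

Let $\psi(z,\pi)=\frac12z^\top H(\pi)z+O(|z|^3)$ be analytic near $(0,\pi_*)$, with $H(\pi_*)$ invertible. For $c\ge0$, consider

$$G(z,\pi)=(z-\eta\nabla_z\psi,\ \pi-c\eta\nabla_\pi\psi).$$

Let $\kappa_j$ be the distinct eigenvalues of $H(\pi_*)$. Choose an analytic orthogonal change of variables $z=R(\pi)\zeta$ such that $K=R^\top HR$ is block diagonal, with blocks $\kappa_jI$ at $\pi_*$. Write $g^{[m]}$ for the part of $g$ that has degree $m_j$ in the $j$th block of $\zeta$.

**Lemma B.2.** *Let $g$ be an analytic germ independent of $\eta$. For all large $\eta$, the rank of $\{g\circ G^t\}_t$ is at least the rank of*

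$$\{\,g^{[m]}(\zeta,\pi),\ g^{[m]}(K(\pi)\zeta,\pi)\,\}_m .$$

*If $c>0$ and $g=\psi$ is quadratic in $z$, one may add to this family the components $\mathcal I^{[m]}$ of*

$$\mathcal I=\big\langle(\nabla_\pi\psi)(z,\pi),\ (\nabla_\pi\psi)(H^{-1}z,\pi)\big\rangle .$$

*Proof.* Work with jets in $(\zeta,\pi-\pi_*)$ of an order large enough to certify the rank of the family. Let $\Lambda(\zeta,\pi)=((I-\eta K)\zeta,\pi)$. We solve $G\circ\Gamma=\Gamma\circ\Lambda$ on jets, with

$$\Gamma=(R\zeta,\pi)+\sum_{|m|\ge2}\Gamma^{[m]}.$$

In multidegree $m$ the equation is

$$\Gamma^{[m]}\circ\Lambda-DG(0,\pi)\,\Gamma^{[m]}=\eta\cdot(\text{a polynomial in the lower-degree terms of }\Gamma).$$

Divide the operator on the left by $(-\eta)^{|m|}$. As $\eta\to\infty$ it tends to the substitution $\zeta\mapsto K\zeta$, which is invertible. By induction, a solution exists for large $\eta$, and $\Gamma^{[m]}=O(\eta^{1-|m|})$.

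Put $\tilde g=g\circ\Gamma$, so that $g\circ G^t\circ\Gamma=\tilde g\circ\Lambda^t$ on jets. Composition with $\Lambda$ preserves multidegrees. On multidegree $m$ its only eigenvalue is $\prod_j(1-\eta\kappa_j)^{m_j}$, because $K(\pi)-K(\pi_*)$ raises the order in $\pi-\pi_*$. These eigenvalues are distinct polynomials in $\eta$, so they are distinct numbers for large $\eta$.

The projection onto multidegree $m$ is therefore a polynomial in this operator. Thus $\tilde g^{[m]}$ and $(-\eta)^{-|m|}\tilde g^{[m]}\circ\Lambda$ are jets of finite linear combinations of the $g\circ G^t\circ\Gamma$. They converge to the stated functions. Since $\Gamma$ is a local diffeomorphism, the first claim follows.

If $\psi$ is quadratic in $z$, the quadratic part of $\Gamma$ has only a $\pi$-component. It equals $-c\eta^{-1}(\nabla_\pi\psi)(H^{-1}z,\pi)+O(\eta^{-2})$. The cubic part is $O(\eta^{-2})$. So the quartic part of $\eta\tilde\psi$ tends to $-c\,\mathcal I$, and the same argument applies. ∎

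**Simple spectrum.** Suppose that all blocks have size one, so $g^{[m]}=c_m(\pi)\zeta^m$. Suppose also that every $\zeta_j^2$ occurs in $g(\cdot,\pi_*)$. Take a point $(\zeta,\pi_*)$ with all $\zeta_j\neq0$, and write a tangent vector as $(\Omega\zeta,\dot\pi)$ with $\Omega=\operatorname{diag}(\omega_j)$. If it annihilates the family, then

$$\dot c_m+(m\cdot\omega)c_m=0,\qquad c_m\sum_jm_j\dot\kappa_j/\kappa_j=0$$

for all $m$. Writing $\dot g=\partial_\pi g[\dot\pi]$, we obtain

$$\dot K=0,\qquad \dot g+\Omega\zeta\cdot\nabla_\zeta g\equiv0. \tag{1}$$

The rank is full whenever (1) forces $\Omega=0$ and $\dot\pi=0$.

## C Analysis of Nonlinear Networks

### C.1 Separating samples and layers

**Lemma C.1 (Dilations).** *Let $\mathcal F$ be a finite-dimensional space of vector-valued power series. For almost every direction $y\in\mathbb R^D$, the following holds. If $\chi_\mu\in\mathcal F$ and $\sum_\mu\chi_\mu(y_\mu h)$ is a polynomial in $h$, then every $\chi_\mu$ is a polynomial.*

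*Proof.* Replace $\mathcal F$ by a complement of its polynomials, and fix a bound on the degree of the sum. The coefficient functionals above any given degree span the dual of $\mathcal F$. Choose bases $I_1,\dots,I_D$ of such functionals above the bound, with all degrees in $I_{\mu+1}$ larger than all degrees in $I_\mu$.

These coefficients of the sum give a square linear system for $(\chi_\mu)$. Its determinant is a homogeneous polynomial in $y$. In the block Laplace expansion, the term assigning $I_\mu$ to $\chi_\mu$ is nonzero. It is the only term that maximizes the power of $y_D$, then of $y_{D-1}$, and so on. The determinant is therefore nonzero almost everywhere. Intersect over all degree bounds. ∎

**Lemma C.2 (Layers).** *Let $k\ge2$ and $N\ge54L$. With powers taken entrywise, the map*

$$(F_1,\dots,F_L)\mapsto T(w)=\sum_{\ell\le L}F_\ell^{-1}(F_\ell w)^k-\tau\sum_{\ell<L}F_{\ell+1}^{-1}(F_\ell w)^k$$

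*has injective differential on a nonempty Zariski-open subset of $\mathrm{GL}_N^L$. Injectivity depends only on the ratios $F_{\ell+1}F_\ell^{-1}$.*

*Proof.* Multiplying all $F_\ell$ on the right by one matrix conjugates $T$, which gives the last claim. It remains to find one complex point of injectivity.

We may assume $\tau=0$. Indeed, replace $F_\ell$ by $t^\ell F_\ell$ and $\dot F_\ell$ by $t^{\ell-\ell(k-1)}\dot F_\ell$. The differential of the first sum is unchanged, while that of the second is $O(1/t)$.

*Part one: Fourier coordinates.* Let $\mathsf F$ be the Fourier matrix of $\mathbb Z_N$, which turns convolution into the entrywise product. Take $F_\ell=\mathsf F\operatorname{diag}(p_\ell)$. Write $\dot F_\ell=\mathsf FJ_\ell\operatorname{diag}(p_\ell)$, where $J_\ell e_a=\sum_s\gamma_\ell^s(a)e_{a+s}$.

Suppose $\dot T=0$. Evaluate its polarization at $(e_a,e_b,e_0,\dots,e_0)$ and take the coordinate $a+b+s$. This gives

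$$\sum_\ell\frac{p_\ell(a)p_\ell(b)}{p_\ell(a+b+s)}\big[z_\ell(a)+z_\ell(b)-z_\ell(a+b)\big]=0, \tag{2}$$

where $z_\ell=p_\ell(0)^{k-2}\big(\gamma_\ell^s+(k-2)\gamma_\ell^s(0)\big)$. Note that $z_\ell=0$ implies $\gamma_\ell^s=0$. For each $s$, the condition that (2) has only the zero solution is Zariski-open in $p$. So we may choose $p$ separately for each $s$.

*Part two: isolating one layer.* Choose integers $b_1,\dots,b_L\in[N/3+1,\,2N/3-1]$ such that, modulo $N$ and for all $i\ne j$,

$$b_i-b_j\notin[-1,1],\qquad b_i-b_j-s\notin[-2,2],\qquad b_i+b_j+s\notin[-3,1].$$

A greedy choice works. There are at least $18L-2$ candidates, and each choice excludes at most $18$. Put

$$B_\ell=\{b_\ell,b_\ell+1\},\qquad Z_\ell=\{-s-1,-s,-s+1\}\cup\bigcup_{j\ne\ell}B_j .$$

The range of the $b_j$ gives $b_\ell\notin[-3,2]$ and $b_\ell+b_j-b_i\in[3,N-3]$. Together with the conditions above, this yields

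$$(Z_\ell+b_\ell)\cap\big(Z_\ell\cup(Z_\ell-1)\big)=\emptyset. \tag{3}$$

Set $p_\ell=t$ on $B_\ell$ and $p_\ell=1$ elsewhere. For $b\in B_\ell$ and $a\notin Z_\ell$, layer $\ell$ has coefficient at least $t$ in (2), and the other layers have coefficients at most $1$. After normalization, these equations converge as $t\to\infty$ to

$$z_\ell(a+b)=z_\ell(a)+z_\ell(b)\qquad(b\in B_\ell,\ a\notin Z_\ell).$$

It suffices to show that this limiting system has only the zero solution. Let $\partial z(x)=z_\ell(x+1)-z_\ell(x)$. Comparing the two values of $b$ gives $\partial z(a+b_\ell)=\partial z(b_\ell)$ for $a\notin Z_\ell$. Comparing $a$ with $a+1$ gives $\partial z(a)=\partial z(a+b_\ell)$ when both lie outside $Z_\ell$. By (3), $\partial z$ is constant on $\mathbb Z_N$, and so it is zero. Then $z_\ell$ is constant, and the equations force $z_\ell=0$. ∎

### C.2 The frozen model

Let $\Phi(\cdot\,;W)$ be the map $h^1\mapsto\phi(h^L)$. Fix a unit vector $y\in\mathbb R^D$ and numbers $\rho,\epsilon>0$. For $\mu\le D$ choose

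$$x_\mu=\rho y_\mu e_1+\mathbf 1_{\mu\ge2}\,e_\mu,\qquad Y_\mu=y_\mu/(\rho\epsilon),$$

and set all other samples to zero. Use the learning rate $\epsilon\eta$. Put $h=\rho Ee_1$, $\beta_1=0$ and $\beta_\mu=Ee_\mu$ for $\mu\ge2$, and rename $\rho a$ as $a$. Up to an affine change, the loss becomes

$$\psi=A+\epsilon B,\qquad A=-\sum_\mu y_\mu f_\mu,\qquad B=\tfrac12\sum_\mu f_\mu^2,\qquad f_\mu=a^\top\Phi(y_\mu h+\beta_\mu).$$

The variables $z=(a,h)$ descend $\psi$ at rate $\eta$. The variables $\pi=(\beta,W)$ descend it at rates of order $\eta/\rho^2$.

In the limit $\rho\to\infty$, the parameter $\pi$ is frozen. If $\sigma_1(M)$ is simple, $\epsilon\lambda$ becomes $\lambda_{\max}(\nabla_z^2\psi)$. All jets at $\theta_*$ converge. By Lemma B.1, **it suffices to prove full rank in this frozen model for one $(y,\epsilon,\eta)$.** For the loss we may also take $\epsilon=0$, by continuity.

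Let $\pi_*=(0,W)$ with $M$ invertible. For nearby $\pi$, the implicit function theorem gives a critical point $(0,h_*(\pi))$, defined by $\sum_\mu y_\mu\Phi(y_\mu h_*+\beta_\mu)=0$. We center $z$ there and use Lemma B.2 with $c=0$.

For a tangent vector $\dot\pi$, put $r_\mu=y_\mu\dot h_*+\dot\beta_\mu$. Differentiating the defining equation gives $\sum_\mu y_\mu r_\mu=0$. We take $y_1\ne0$ and $\sum_\mu y_\mu\neq0$. Since $\dot\beta_1=0$, it follows that

$$r_1=\dots=r_D\quad\Longrightarrow\quad r_\mu=0,\quad \dot h_*=0,\quad \dot\beta=0. \tag{4}$$

Now let $L\ge2$, and let $M$ have distinct singular values. Take an analytic singular value decomposition

$$\sum_\mu y_\mu^2D\Phi(y_\mu h_*+\beta_\mu)=O\Sigma V^\top .$$

Set $a=O\alpha$, $h=h_*+Vw$ and $\zeta=(\alpha\pm w)/\sqrt2$. The quadratic part of $A$ is

$$q=-\alpha^\top\Sigma w=\tfrac12\sum_j\kappa_j\zeta_j^2,$$

where the $2N$ numbers $\kappa_j=\pm\sigma_i$ are distinct. The Hessian of $B$ at the critical point is $O(|\pi-\pi_*|^2)$. So, to first order in $\pi-\pi_*$, these coordinates diagonalize the Hessian of $\psi$ for every $\epsilon$. Criterion (1) uses nothing more.

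**Proposition C.3.** *Let $L\ge2$ and $N\ge54L$. For almost every $W$ and almost every unit $y$, the map $\dot\pi\mapsto\dot A$, computed at fixed $\zeta$, is injective.*

*Proof.* First, for almost every $W$,

$$D\Phi(h)r\ \text{ is a polynomial in } h\ \text{ only if } r=0. \tag{5}$$

For each degree bound, this asks for one nonzero minor, and the minors are polynomials in $W$. It holds when $\Phi$ is the entrywise map $\phi$. For $\tau=1$, that is the case $W=0$. For $\tau=0$, it is the limit of $t^{1-L}\Phi$ at $W_\ell=tI$ as $t\to0$. This proves (5).

Suppose $\dot A=0$. Then $\sum_\mu y_\mu\chi_\mu(y_\mu h)\equiv0$, where

$$\chi_\mu(h)=O\dot O^\top\Phi(h)+\partial_W\Phi(h)[\dot W]+D\Phi(h)\big(r_\mu+\dot VV^\top h\big).$$

These series lie in a finite-dimensional space that depends only on $W$. By Lemma C.1 each of them is a polynomial, and hence so is $\chi_\mu-\chi_1=D\Phi\,(r_\mu-r_1)$. Now (5) and (4) give $\dot\beta=0$.

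We may therefore compute along $\beta=0$, where $h_*=0$ and $M=O\Sigma V^\top$. Write $\phi(x)=x+\phi_kx^k+\dots$ with $\phi_k\ne0$. Put $F_1=V$ and $F_{\ell+1}=M_\ell F_\ell$, so that $F_L=O\Sigma$. The degree-$k$ part of $\Phi(Vw)$ uses the nonlinearity in exactly one layer, and equals

$$\phi_k\Big[(F_Lw)^k+\sum_{\ell<L}F_LF_{\ell+1}^{-1}W_\ell(F_\ell w)^k\Big]=\phi_kF_LT(w).$$

So the degree-$(k+1)$ part of $A$ is $-\phi_k\big(\sum_\mu y_\mu^{k+1}\big)\alpha^\top\Sigma T(w)$, and its prefactor is generically nonzero. The quadratic part gives $\dot\Sigma=0$, and then $\dot T=0$. Lemma C.2 gives $\dot F_\ell=0$ for all $\ell$, so $\dot W=0$. ∎

### C.3 Proof of Theorem 3.1(b) and Corollary 3.2

Take $\epsilon=0$ and $g=A$. For $L\ge2$, the quadratic part of (1) gives $\Omega=0$. Then $\dot A=0$, and Prop. C.3 gives $\dot\pi=0$.

For $L=1$ we have $A=-\sum_ia_iu_i(w_i)$, where

$$u_i(w)=\sum_\mu y_\mu\phi\big(y_\mu(h_{*,i}+w)+\beta_{\mu,i}\big).$$

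At $\pi_*$ all $u_i$ equal one function $u$. There are two blocks, which we parametrize by $\xi^\pm=(a\pm w)/2$. The components of multidegree $(j,0)$ are the Taylor coefficients in $t$ of $-\sum_it\xi_i^+u_i(t\xi_i^+)$.

Suppose that a tangent vector annihilates these components, and write $\dot\xi_i^+=\omega_i\xi_i^+$. Then $\sum_i\chi_i(t\xi_i^+)\equiv0$, where

$$\frac{\chi_i(w)}w=\dot u_i(w)+\omega_i(wu)'(w)=\sum_\mu y_\mu\big[r_{\mu,i}\phi'+\omega_i(x\phi)'\big](y_\mu w).$$

Apply Lemma C.1 with generic $\xi^+$, and then with generic $y$. Each $r_{\mu,i}\phi'+\omega_i(x\phi)'$ is a polynomial. Taking differences in $\mu$ shows that all $r_\mu$ are equal. By (4), $r_\mu=0$ and $\dot\beta=0$, and then $\omega_i=0$. The components $(0,j)$ give $\dot\xi^-=0$ in the same way.

In both cases, Lemmas B.2 and B.1 show that the Jacobian determinant of $(\mathcal L_0,\dots,\mathcal L_{P-1})$ is not identically zero. It is analytic on $\mathbb R^P$, so it is nonzero almost everywhere. This proves (b).

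Consequently, preimages of null sets under this map are null. The loss vectors of narrower networks form a null set, because the initialization and learning rate of such a network have at most $P-1$ coordinates. The critical values are also null, by Sard's theorem. So almost surely the fiber consists of regular points and is discrete.

The real field expanded by $\exp$ and $\operatorname{erf}$ is o-minimal (Wilkie, 1999). For the three named activations the fiber is definable in this structure, and a discrete definable set is finite. ∎

### C.4 Rigidity of the top eigenvalue

**Lemma C.4.** *Let $K$ be diagonal of size at least $3$, with distinct nonzero entries $\kappa_j$, and let $q=\frac12\zeta^\top K\zeta$. Let $\Omega$ be diagonal, and let $u$ be a polynomial whose terms have degree at least $3$. Suppose that, for all $\zeta$ near $0$,*

$$\frac d{dt}\Big|_{t=0}\lambda_{\max}\Big(\nabla^2\big(q+\tfrac12q^2+tu\big)(\zeta+t\Omega\zeta)\Big)=0 .$$

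*Then $\Omega=\omega I$ and $u=-\omega q^2$ for some scalar $\omega$.*

*Proof. Part one: a divisibility relation.* Let $\kappa_1$ be the largest entry. For $s\notin\{\kappa_j\}$ put

$$\nu_j=\frac{\kappa_j}{s-\kappa_j},\qquad v=(\nu_j\zeta_j)_j,\qquad \xi_j=\kappa_j\zeta_j^2,\qquad Q_s=v\cdot\nabla q-q=\sum_j(\nu_j-\tfrac12)\xi_j .$$

The unperturbed Hessian is $\mathcal H=(1+q)K+K\zeta\zeta^\top K$, and

$$\big(\mathcal H-s(1+q)\big)v=(Q_s-1)K\zeta .$$

For $s$ slightly larger than $\kappa_1$, the smooth irreducible quadric $\{Q_s=1\}$ has a real open piece close to $0$. On this piece, $v$ is an eigenvector with eigenvalue close to $\kappa_1$, so it is the top eigenvector. Write $\mathcal D_su=v^\top\nabla^2u\,v$. First-order perturbation theory shows that $\mathcal D_su+C_s$ vanishes on this piece, where

$$C_s=\sum_{i,j}\omega_i(\nu_j^2+2\nu_i\nu_j)\xi_i\xi_j .$$

Hence

$$\mathcal D_su+C_s=(1-Q_s)R_s \tag{6}$$

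for a polynomial $R_s$ of degree at most $\max(\deg u,4)-2$. The Taylor coefficients of the quotient are rational in $s$, with poles only at the $\kappa_j$. So (6) and the degree bound hold for all complex $s\notin\{\kappa_j\}$.

*Part two: $\deg u\le4$.* Suppose that the top homogeneous part $\bar u$ of $u$ has degree $e\ge5$. By (6), $Q_s$ divides $\mathcal D_s\bar u$. At $s=0$ we have $v=-\zeta$, $Q_0=-3q$ and $\mathcal D_0\bar u=e(e-1)\bar u$. Thus $\bar u=q^rp$ with $r\ge1$ and $q\nmid p$.

Since $v\cdot\nabla q\equiv q$ modulo $Q_s$,

$$\mathcal D_s\bar u\equiv q^{r-1}\big(r\,p\,v^\top Kv+q\cdot\text{polynomial}\big)\pmod{Q_s}.$$

For $s\ne0$ the $\nu_j$ are distinct, so $Q_s$ is coprime to the irreducible polynomial $q$. Therefore $p\,v^\top Kv$ vanishes on the complex set $\{q=Q_s=0\}$.

Fix one such $s$. By the Vandermonde determinant, there is a complex $\zeta$ with

$$\sum_j\xi_j=\sum_j\nu_j\xi_j=0,\qquad v^\top Kv=\sum_j\nu_j^2\xi_j\ne0 .$$

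Since $s\,\partial_s\nu_j=-\nu_j-\nu_j^2$, we have $\partial_sQ_s\ne0$ at this point. By the implicit function theorem, every nearby point of the cone $\{q=0\}$ lies on $\{Q_{s'}=0\}$ for some $s'$ near $s$. So $p$ vanishes on an open piece of the cone. Then $q$ divides $p$, a contradiction.

*Part three: conclusion.* The left side of (6) now has only degrees $3$ and $4$. In a nonzero multiple of $1-Q_s$, the highest and lowest degrees differ by at least $2$. Hence $\mathcal D_su+C_s=0$.

For $i\neq j$, let $u_{ij}$ be the coefficient of $\xi_i\xi_j$ in $u$. Then

$$u_{ij}(2\nu_i^2+2\nu_j^2+8\nu_i\nu_j)+\omega_i\nu_j^2+\omega_j\nu_i^2+2(\omega_i+\omega_j)\nu_i\nu_j=0 .$$

The double poles at $s=\kappa_i$ and $s=\kappa_j$ give $\omega_i=\omega_j=-2u_{ij}$. So $\Omega=\omega I$. At $s=0$ the identity reads $6u_3+12u_4+12\omega q^2=0$, where $u_3,u_4$ are the homogeneous parts of $u$. Thus $u=-\omega q^2$. ∎

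### C.5 Proof of Theorem 3.1(a)

Fix $W$ and $y$ as in Prop. C.3. Take $g=\lambda_{\max}(\nabla^2_\zeta\psi)$ and $\epsilon=\delta^{-2}$ with $\delta$ small. Subscripts on $A$ and $B$ denote homogeneous parts in $\zeta$.

At $\pi_*$ we have $f_\mu=-y_\mu q+O(|\zeta|^3)$. Hence, coefficientwise as $\delta\to0$,

$$\psi^\delta(\zeta):=\delta^{-2}\psi(\delta\zeta)\ \longrightarrow\ q+\tfrac12q^2,\qquad\text{while}\qquad g(\delta\zeta)=\lambda_{\max}\big(\nabla^2\psi^\delta(\zeta)\big).$$

The limiting eigenvalue is $\kappa_1+\kappa_1q+\kappa_1^2\zeta_1^2+O(|\zeta|^4)$. So every $\zeta_j^2$ occurs in $g$ for small $\delta$, and criterion (1) applies. We may restrict $\dot\pi$ to the space $\mathcal T=\{\dot K=0\}$, on which $\dot A_2=0$. There,

$$\dot\psi^\delta=\sum_j\delta^{j-2}U_j(\dot\pi),\qquad U_j=\dot A_j+\dot B_{j+2}.$$

Every term has degree at least $3$. For $\dot B=\sum_\mu f_\mu\dot f_\mu$, this holds because $f_\mu$ has order at least $2$ and $\dot f_\mu$ is linear in $\alpha$.

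Let $\mathcal T_j$ be the common kernel in $\mathcal T$ of the $U_i$ with $i<j$. By Prop. C.3, $\mathcal T_j=0$ for large $j$. Choose a complement $\mathcal C_j$ of $\mathcal T_{j+1}$ in $\mathcal T_j$, and write $\dot\pi=\sum_j\delta^{2-j}\dot\pi_j$ with $\dot\pi_j\in\mathcal C_j$. In these coordinates,

$$\dot\psi^\delta\ \longrightarrow\ u=\sum_jU_j(\dot\pi_j).$$

After substituting $\delta\zeta$ for $\zeta$, the linear system (1) in the unknowns $(\Omega,(\dot\pi_j))$ converges to the hypothesis of Lemma C.4. Any solution of the limiting system therefore has $\Omega=\omega I$ and $u=-\omega q^2$.

Now $\dot A$ is linear in $\alpha$ and $\dot B$ is quadratic in $\alpha$. So $-\omega q^2=\dot B_4(\dot\pi_2)$. With superscripts denoting homogeneous parts,

$$\dot B_4=q\dot A_2+\big(a^\top\Phi^{(2)}(h)\big)\sum_\mu y_\mu^2\dot f_\mu^{(1)} .$$

The first term vanishes, and the second is zero or has a linear factor. Since $q$ is irreducible, $\omega=0$ and $u=0$. Separating by total degree and by degree in $\alpha$ gives $U_j(\dot\pi_j)=0$ for each $j$. Hence every $\dot\pi_j$ is zero.

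The limiting system thus has only the zero solution. It has finitely many unknowns, so the same holds for small $\delta$. Lemma B.2 gives rank $P$ in the frozen model. Sec. C.2 and Lemma B.1 give rank $P$ for the germs $\lambda_0,\dots,\lambda_{P-1}$, for almost every $(X,Y,\eta)$. This holds for almost every $W$, and Fubini's theorem completes the proof. ∎

## D Analysis of Deep Linear Networks

### D.1 Upper bound

The group $\mathrm O(N)^L$ acts by

$$E\mapsto O_1E,\qquad M_\ell\mapsto O_{\ell+1}M_\ell O_\ell^\top,\qquad a\mapsto O_La.$$

This action commutes with $G$ and preserves $f$, $\mathcal L$ and $\lambda$. If $M$ is invertible with distinct singular values, the stabilizer is finite, because $O_1$ must commute with $M^\top M$ and determines the other $O_\ell$. Such points are dense, and maximal rank is attained on an open set. So all three latent dimensions are at most $P-LN(N-1)/2$.

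Write $M=O\Sigma V^\top$, $F_1=V$, $F_{\ell+1}=M_\ell F_\ell$ and $S_\ell=F_\ell^\top F_\ell$. Then $S_1=I$ and $S_L=\Sigma^2$. Outside a null set, we can fix the signs by requiring $O^\top a$ to be positive. The variables

$$(\Sigma,\ S_2,\dots,S_{L-1},\ O^\top a,\ V^\top E)$$

then determine the orbit, and there are $\Delta_N+N(D-1)$ of them.

### D.2 The loss and the predictor

Here we only need $N\ge6L$. Take $X=I_D$ and $Y=e_1/\epsilon$, padded with zero samples, and use the learning rate $\epsilon\eta$. As $\epsilon\to0$, training converges to descent on $\psi=-a^\top Mh$ with $h=Ee_1$, and the other columns of $E$ are frozen. By continuity and Lemma B.1, it suffices to bound the ranks in this model.

Apply Lemma B.2 with $\pi=W$, $a=O\alpha$ and $h=Vw$. We have

$$\nabla_{W_\ell}\psi=-(F_{\ell+1}^{-\top}\Sigma\alpha)(F_\ell w)^\top,\qquad H^{-1}(\alpha,w)=-(\Sigma^{-1}w,\Sigma^{-1}\alpha).$$

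Put $u=\Sigma^{-1}\alpha$ and $U_\ell=S_LS_\ell^{-1}$, and write $[B]=u^\top Bw$ for a matrix $B$. Then

$$\mathcal I=\sum_{\ell=1}^{L-1}[U_{\ell+1}][S_\ell].$$

Restrict to the submanifold $F_\ell=S_\ell^{1/2}$. It has dimension $\Delta_N$, with coordinates $(\zeta,\Sigma,S_2,\dots,S_{L-1})$. A tangent vector annihilating the family of Lemma B.2 has $\dot\Sigma=0$ and $\dot\zeta=0$ by (1), and hence $\dot{\mathcal I}=0$. We show that all $\dot S_\ell$ then vanish, at a generic point where the $S_\ell$ are diagonal.

For $L=2$ there is nothing to prove. For $L=3$ we have $\mathcal I=[I][U_2+S_2]$. The $(j,k)$ entry of $\dot U_2+\dot S_2$ is $(\dot S_2)_{jk}$ times

$$1-\frac{(S_3)_{jj}}{(S_2)_{jj}(S_2)_{kk}},$$

which is generically nonzero.

For $L\ge4$,

$$0=[I][\dot U_2+\dot S_{L-1}]+\sum_{\ell=2}^{L-2}\big([S_\ell][\dot U_{\ell+1}]+[U_{\ell+1}][\dot S_\ell]\big). \tag{7}$$

Let $\mathcal V$ be the span of $I,S_2,\dots,S_{L-2},U_3,\dots,U_{L-1}$. These are $2L-5$ distinct Laurent monomials in $S_2,\dots,S_L$. At a generic diagonal point, any $N-2$ distinct Laurent monomials are linearly independent, even after two diagonal positions are deleted.

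For distinct $i,j,k$, take the coefficient of $u_iw_iu_jw_k$ in (7). Varying $i$ shows that every dotted factor in (7) is diagonal. So (7) is a quadratic identity in the variables $u_iw_i$. Its gradient at points annihilated by $\mathcal V$ shows that every dotted factor lies in $\mathcal V$.

Since $\dot U_\ell=-S_LS_\ell^{-2}\dot S_\ell$, we get

$$\dot U_2\in S_LS_2^{-2}\mathcal V,\qquad \dot S_{L-1}\in S_{L-1}^2S_L^{-1}\mathcal V,\qquad \dot U_2+\dot S_{L-1}\in\mathcal V .$$

These three spaces have disjoint sets of monomials. Only the first has negative powers of $S_2$. Every monomial of the second has a positive power of $S_{L-1}$, and no monomial of $\mathcal V$ does. Hence $\dot S_2=\dot S_{L-1}=0$.

For $3\le\ell\le L-2$, comparing powers of $S_\ell$ gives

$$\dot S_\ell\in\mathcal V\cap S_\ell^2S_L^{-1}\mathcal V=\mathbb RS_\ell .$$

Write $\dot S_\ell=t_\ell S_\ell$. Then (7) becomes $\sum_{\ell=2}^{L-2}(t_\ell-t_{\ell+1})[S_\ell][U_{\ell+1}]=0$. The factors are independent linear forms in the $u_iw_i$, so all $t_\ell$ equal $t_2=0$. This proves $d(\mathcal L)\ge\Delta_N$.

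For the predictor, the first output is $-\psi$, and its trajectory does not depend on the frozen columns. The other outputs are $a(t)^\top M(t)Ee_\mu$. Starting from $\alpha=w=\delta\mathbf 1$, we have

$$M(t)^\top a(t)=\delta V\Sigma(I+\eta\Sigma)^t\mathbf 1+O(\delta^3).$$

By the Vandermonde determinant, these vectors for $t<N$ span $\mathbb R^N$ when $\delta$ is small. By analyticity they do so at a generic initialization. The Jacobian is block triangular, so the frozen columns add $N(D-1)$ to its rank. This matches the upper bound for $d(f)$.

### D.3 The sharpness

At $X=I_D$, the observable $|X^\top(f-Y)|^2$ equals $2\mathcal L$. By Sec. D.2 and Lemma B.1, its iterates have rank at least $\Delta_{N-1}$ for a network of width $N-1$ and almost every $(X,Y,\eta)$. Choose an initialization at which finitely many iterates attain this rank and are nonzero.

Add one neuron to each hidden layer. Set its entry of $a$ and its row of $E$ to zero, and replace each $M_\ell$ by $\operatorname{diag}(\rho,M_\ell)$. The new neurons carry no forward or backward signal. So their weights stay fixed, and the rest of the network trains as before.

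Along this family, the Hessian is a polynomial in $\rho$ of degree $L-1$. Its leading coefficient comes from the path through all the new neurons. That coefficient couples the new readout weight to the new input row through the vector $X^\top(f-Y)$. Its top eigenvalue is $|X^\top(f-Y)|$, which is simple. Therefore, as $\rho\to\infty$,

$$\rho^{1-L}\lambda_t\ \longrightarrow\ |X^\top(f_t-Y)|$$

locally in $C^1$, as functions of the smaller network's initialization. For large $\rho$ this gives $d(\lambda)\ge\Delta_{N-1}$, and completes the proof of Theorem 4.1. ∎
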